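# The Efficiency Bound under Kolmogorov Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kolmogorov dependence condition of Qiu, Han, Liu and Caffo controls a time series through indicators of half-spaces, and yields rates of convergence for quantile-based scatter estimators. We determine how accurate any estimator can be under the strongest form of this condition, where the dependence measure vanishes at every positive lag and in every direction. For regular parametric marginals with positive continuous densities on $\mathbb R^d$, with $d$ fixed, we find the exact local asymptotic minimax risk under quadratic loss. For a scalar parameter, the Fisher information is replaced by the information in the single best half-space indicator. In particular, the sample median is efficient for a Gaussian mean. In regular elliptical models with known generator, an interquantile scatter matrix is efficient, entry by entry, at every correlation matrix. We also show that a bivariate distribution function cannot be estimated uniformly at the parametric rate, even at one point.

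**Keywords:** Kolmogorov dependence; local asymptotic minimax bound; quantile statistics; scatter matrix; Crofton formula

## 1 INTRODUCTION

Quantile statistics are widely used for financial and imaging time series, where heavy tails and serial dependence occur together. To analyze them, Qiu et al. (2021) introduced the Kolmogorov dependence condition. They derived it from autoregressive, mixing, weak dependence and physical dependence assumptions. They then used it to obtain the rate $\sqrt{\log d/T}$ for the median absolute deviation (MAD) scatter matrix of $T$ observations in $\mathbb R^d$.

That result is an upper bound, and it leaves open how well the best estimator does. Under independence, quantile estimators usually pay for their robustness with a loss of efficiency, so one might expect likelihood methods to do better here too. Three lines of work bear on this question.

- **Classical efficiency**: For independent data, the local asymptotic minimax risk is given by the inverse Fisher information (Hájek, 1972). Kessler et al. (2001) found the corresponding information for Markov chains with parametric marginals. Mosteller (1946) studied the efficiency lost by using only a few order statistics.

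- **Unknown correlations**: Cocci and Plagborg-Møller (2021) considered finitely many asymptotically normal moments with known variances and unknown correlations. Among asymptotically linear functions of these moments, the best worst-case estimator uses only a few of them. This is the closest antecedent of our upper bound. The convex geometry involved goes back to optimal design (Elfving, 1952; Pukelsheim, 1993).

- **One-bit observations**: Kipnis and Duchi (2022) showed that if each Gaussian observation is adaptively reduced to one bit, the best attainable efficiency is that of the median.

In the last two settings the statistician does not see the raw data. We show that a bound of the same form holds under Kolmogorov dependence although the whole sample is observed. It holds even when the dependence measure is zero.

The difficulty is to construct least favorable time series. The counts of different half-spaces come from the same points, so their correlations cannot be prescribed freely. Moreover, each of these uncountably many counts must be exactly binomial. We solve the first problem by duality, using a Crofton formula from the theory of Hilbert's fourth problem. We solve the second by a perturbation of the product law that no half-space can detect.

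There are three main results, all for series with zero Kolmogorov dependence. First, we obtain the exact minimax constant under quadratic loss in every regular parametric model with positive continuous densities. Second, we find a variant of the MAD scatter matrix that attains this constant entrywise, at correlation matrices, in elliptical models with known generator. For a Gaussian variance, the worst-case risk of the usual MAD is at least 2.48 times the optimum, and that of the sample variance is at least 1.72 times the optimum. Third, we show that the parametric rate does not extend from half-spaces to quadrants.

### 1.1 Organization

Section 2 states the efficiency bound, Section 3 applies it to scatter matrices, and Section 4 discusses its scope. Appendix A deduces the results from two propositions, which are proved in Appendices B and C.

### 1.2 Notation

A half-space is a set $H=\{x\in\mathbb R^d:a^\top x\le u\}$ with $a\ne0$. For a law $P$, let $L_0^2$ be the space of mean-zero functions in $L^2(P)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for Hilbert space inner products and norms, $\mathsf I$ for the identity operator, and $\preceq$ for the positive semidefinite order. The operator $\gamma\otimes\gamma$ sends $\psi$ to $\langle\gamma,\psi\rangle\gamma$. Put $\mathbb G_N\psi=N^{-1/2}\sum_{t\le N}\psi(x_t)$. The empirical $q$-quantile $\widehat Q(\{z_t\};q)$ is the $\lceil qT\rceil$-th order statistic. The vectors $e_j$ form the standard basis, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix. The letter $C$ denotes constants that may change from line to line.

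## 2 THE EFFICIENCY BOUND

For a real series $\{Y_t\}$ and finite sets $\mathcal S,\mathcal T\subset\mathbb Z$, the Kolmogorov dependence measure is

$$\kappa=\sup_u\Big|\mathbb P\Big(\max_{\mathcal S\cup\mathcal T}Y_t\le u\Big)-\mathbb P\Big(\max_{\mathcal S}Y_t\le u\Big)\mathbb P\Big(\max_{\mathcal T}Y_t\le u\Big)\Big|.$$

Following Qiu et al. (2021), a stationary series $\{X_t\}$ is $(\mathbb S,\Psi,\rho)$-Kolmogorov dependent if each projection $Y_t=a^\top X_t$, $a\in\mathbb S$, satisfies $\kappa\le\Psi(|\mathcal S|,|\mathcal T|)\,\rho(\min\mathcal T-\max\mathcal S)$ whenever $\max\mathcal S\le\min\mathcal T$.

**Definition 2.1.** Let $\mathcal K(P)$ be the class of stationary ergodic series with marginal law $P$ such that $\{1_H(X_t)\}_{t\in\mathbb Z}$ is i.i.d. for every half-space $H$.

The last requirement says exactly that $\kappa=0$ in all directions whenever $\max\mathcal S<\min\mathcal T$. Since $\kappa\le1/4$ always, such series are $(\mathbb S,\Psi,\rho)$-Kolmogorov dependent for every $\mathbb S$, every $\Psi\ge1$, and every $\rho$ with $\rho(0)\ge1/4$. Lower bounds over $\mathcal K(P)$ therefore apply to all these classes.

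**Condition 2.1.** The laws $P_\theta$, for $\theta$ in a neighborhood of $\theta_0\in\mathbb R^p$, have densities $f_\theta(x)$ on $\mathbb R^d$ that are positive and jointly continuous in $(\theta,x)$. The model is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and nonsingular Fisher information.

Write $P=P_{\theta_0}$ and $f=f_{\theta_0}$. A *loss* is a continuous even function $w:\mathbb R^p\to[0,\infty)$ with convex sublevel sets. The local asymptotic risk of estimators $\widehat\theta_T=\widehat\theta_T(X_1,\dots,X_T)$ is

$$\mathcal R(\widehat\theta;w)=\sup_{r>0}\ \limsup_{T\to\infty}\ \sup_{\|\theta-\theta_0\|\le r/\sqrt T}\ \sup_{\{X_t\}\in\mathcal K(P_\theta)}\mathbb E\Big[r\wedge w\big(\sqrt T(\widehat\theta_T-\theta)\big)\Big].\tag{2.1}$$

Define

$$g(H)=\frac{\int_H\dot\ell\,dP}{\sqrt{P(H)P(H^c)}},\qquad \mathcal V=\big\{V\succeq0:\ g(H)^\top Vg(H)\le1\text{ for all half-spaces }H\big\}.$$

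The matrix $g(H)g(H)^\top$ is the Fisher information in the single bit $1_H(X_1)$.

**Theorem 2.2 (Lower bound).** Under Condition 2.1, every sequence of estimators and every loss satisfy

$$\mathcal R(\widehat\theta;w)\ge\sup_{V\in\mathcal V}\mathbb E\,w(Z_V),\qquad Z_V\sim N(0,V).$$

The bound remains valid with $\liminf$ in place of $\limsup$ in (2.1).

**Theorem 2.3 (Exact risk).** Assume Condition 2.1, and let $w(h)=h^\top Wh$ with $W\succeq0$. Then

$$\min_{\widehat\theta}\mathcal R(\widehat\theta;w)=\max_{V\in\mathcal V}\operatorname{tr}(WV)=\min\Big\{\sum_i\omega_i:\ \sum_i\omega_i\,g(H_i)g(H_i)^\top\succeq W\Big\}.$$

The last minimum is over finite families of half-spaces $H_i$ and weights $\omega_i\ge0$. For $p=1$ and $W=1$, the common value is $1/\max_Hg(H)^2$.

**Remark 2.4.** The estimator in the proof is a weighted least squares fit to the frequencies of the $H_i$. It uses $\theta_0$, as the local formulation allows. The estimators in Corollary 1 and Theorem 3.1 do not. Over all $(\mathbb R^d,\Psi,\rho)$-Kolmogorov dependent series with marginals in the model, the same proof bounds its risk by

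$$\sum_i\omega_i\Big\{1+\frac{2\Psi(1,1)\sum_{n\ge1}\rho(n)}{P(H_i)P(H_i^c)}\Big\}.$$

Thus the constant is stable as $\sum_{n\ge1}\rho(n)\to0$.

**Corollary 1 (Gaussian mean).** For $P_\theta=N(\theta,I_d)$ and $w(h)=\|h\|^2$, the minimax risk is $\pi d/2$. The coordinatewise sample median attains it.

Under $\alpha$-mixing with summable coefficients, the empirical frequency of any event has error $O_P(T^{-1/2})$. Under Kolmogorov dependence, no estimator achieves this uniformly for an intersection of two half-spaces.

**Corollary 2 (Quadrants).** Let $\mathcal Q$ consist of the laws on $\mathbb R^2$ with a continuous density between $1/2$ and $3/2$ times the standard normal density. Put $\tau(Q)=Q\{x_1\le0,x_2\le0\}$. For any estimators $\widehat\tau_T$ and any $A>0$,

$$\lim_{T\to\infty}\ \sup_{Q\in\mathcal Q}\ \sup_{\{X_t\}\in\mathcal K(Q)}\mathbb P\big\{\sqrt T\,|\widehat\tau_T-\tau(Q)|>A\big\}=1.$$

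The next theorem bounds the risk of a given estimator in terms of its influence function under independence.

**Theorem 2.5 (Asymptotically linear statistics).** Assume Condition 2.1. Let $S_T$ be statistics with $S_T=\mathbb G_T\psi+o_P(1)$ under i.i.d. sampling from $P$, where $\psi\in L_0^2$. Suppose $\gamma\in L_0^2$ satisfies $(\int_H\gamma\,dP)^2\le P(H)P(H^c)$ for all half-spaces $H$. Then

$$\sup_{r>0}\ \liminf_{T\to\infty}\ \sup_{\{X_t\}\in\mathcal K(P)}\mathbb E[r\wedge S_T^2]\ge\langle\psi,\gamma\rangle^2.$$

## 3 EFFICIENT QUANTILE-BASED SCATTER MATRICES

Let $P_\Sigma$ be the law of $\Sigma^{1/2}Z$, where $Z$ has a known spherical distribution. The parameter is $\theta=(\Sigma_{jk})_{j\le k}$. Throughout this section we assume that Condition 2.1 holds at $\Sigma_0$, and that the distribution function $F$ of $Z_1$ has a positive continuous derivative. Gaussian and multivariate $t$ models qualify. Define

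$$v(u)=\frac{4F(u)\{1-F(u)\}}{u^2F'(u)^2},\qquad v_*=\min_{u>0}v(u)=v(u_*).$$

We estimate the scale of $a^\top X_t$ by the normalized interquantile range

$$\widehat s(a)=\frac{\widehat Q(\{a^\top X_t\};F(u_*))-\widehat Q(\{a^\top X_t\};1-F(u_*))}{2u_*}.$$

As in the MAD scatter matrix, we combine these scales by the polarization of Gnanadesikan and Kettenring (1972):

$$\widetilde\Sigma_{jj}=\widehat s(e_j)^2,\qquad \widetilde\Sigma_{jk}=\widetilde\Sigma_{kj}=\tfrac14\big\{\widehat s(e_j+e_k)^2-\widehat s(e_j-e_k)^2\big\}\quad(j<k).$$

**Theorem 3.1.** In the model above, the following statements hold.

1. Let $\Sigma_0$ be positive definite with unit diagonal, and let $w(\Delta)=\Delta_{jk}^2$ for any $j\le k$. Then
$$\min_{\widehat\Sigma}\mathcal R(\widehat\Sigma;w)=\mathcal R(\widetilde\Sigma;w)=v_*.$$

2. Let $\Sigma_0=I_d$, $d\ge2$, and $w(\Delta)=\|\Delta\|_{\max}$. With $\zeta_i$ independent standard normal variables,
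$$\sqrt{v_*}\ \mathbb E\max_{i\le\lfloor d^2/4\rfloor}|\zeta_i|\ \le\ \inf_{\widehat\Sigma}\mathcal R(\widehat\Sigma;w)\ \le\ \mathcal R(\widetilde\Sigma;w)\ \le\ 2\sqrt{v_*\log(2d)}.$$
The ratio of the outer terms tends to 1 as $d\to\infty$.

The estimator $\widetilde\Sigma$ is translation invariant and uses only the directions $e_j$ and $e_j\pm e_k$. The theorem is therefore unchanged if the center is unknown. It is also unchanged if zero dependence is required only in these directions, which are the ones used by Qiu et al. (2021).

For Gaussian marginals, numerical minimization gives $u_*\approx1.575$ and $v_*\approx6.57$. The optimal quantile levels are about $0.058$ and $0.942$. Part 2 then identifies the sharp coefficient of $\sqrt{\log d/T}$ as $2\sqrt{v_*}\approx5.13$, when first $T$ and then $d$ tend to infinity.

**Corollary 3 (Gaussian variance).** In the Gaussian model, let $\Sigma_0=I_d$ and $w(\Delta)=\Delta_{11}^2$. The sample variance has risk at least $\{\int2|u|\sqrt{F(u)(1-F(u))}\,du\}^2$. The squared MAD with $q=1/2$, divided by $F^{-1}(3/4)^2$ for consistency, has risk at least $v(F^{-1}(3/4))$.

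Table 1 gives the numerical values.

*Table 1: Estimating a Gaussian variance equal to one.*

| Estimator | Asymptotic variance for i.i.d. data | Risk (2.1) |
|---|---|---|
| Sample variance | 2 | at least 11.3 |
| Normalized squared MAD | 5.44 | at least 16.3 |
| $\widetilde\Sigma_{11}$ | 3.09 | 6.57, the minimum |

## 4 DISCUSSION

Kolmogorov dependence was designed to make quantile statistics easy to analyze. The results above show that, in the location and scatter models considered, its strongest form also makes them optimal. The condition fixes the variance of each half-space frequency but leaves the frequencies free to move together. Their common movement can imitate a random shift of the parameter with covariance arbitrarily close to $V/T$, for any $V\in\mathcal V$.

The lower bounds hold however fast $\rho$ decays, but we have identified the exact constant only when $\rho$ vanishes at positive lags. The bounds are minimax statements, and the least favorable series vary with $T$. The constant in part 2 of Theorem 3.1 is an iterated limit, and we make no claim about a prescribed growth of $d$ with $T$. Finally, we have not determined whether the MAD itself, at the tuned level $q=2F(u_*)-1$, attains the bound.

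## A PROOF OF MAIN RESULTS

A *null kernel* is a symmetric function $K\in C_c^\infty(\mathbb R^d\times\mathbb R^d)$ such that

$$\int K(x,y)\,dy=0\ \text{ for all }x,\qquad \iint_{H\times H}K=0\ \text{ for all half-spaces }H.$$

Null kernels form a linear space. Each defines a compact self-adjoint operator on $L_0^2$ by $(\mathsf K\psi)(x)=f(x)^{-1}\int K(x,y)\psi(y)\,dy$. The following two propositions hold under Condition 2.1. The first finds a least favorable covariance operator, and the second realizes it by a probability law.

**Proposition A.1.** Let $\gamma_i\in L_0^2$ be finitely many functions with $\sum_i(\int_H\gamma_i\,dP)^2\le P(H)P(H^c)$ for all $H$. Put $\Gamma=\sum_i\gamma_i\otimes\gamma_i$. For every $\epsilon>0$ there is a null kernel with

$$(1+2\epsilon)(\mathsf I+\mathsf K)\succeq\Gamma+\epsilon\mathsf I.\tag{A.1}$$

**Proposition A.2.** Let $K$ be a null kernel with $\mathsf I+\mathsf K\succeq c\,\mathsf I$ for some $c>0$. For $N\ge1$ and $\theta$ near $\theta_0$, there are laws $M_{N,\theta}$ on $(\mathbb R^d)^N$ with the following properties.

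1. Each coordinate has law $P_\theta$, and $1_H(x_1),\dots,1_H(x_N)$ are independent for every $H$.

2. $M_{N,\theta_0}$ is contiguous to $P^N$. Under it, $\mathbb G_N\psi\Rightarrow N(0,\langle\psi,(\mathsf I+\mathsf K)\psi\rangle)$ for every $\psi\in L_0^2$.

3. If $\sqrt N(\theta_N-\theta_0)\to h$ and $\dot\ell_h=h^\top\dot\ell$, then under $M_{N,\theta_0}$,
$$\log\frac{dM_{N,\theta_N}}{dM_{N,\theta_0}}=\mathbb G_N\{(\mathsf I+\mathsf K)^{-1}\dot\ell_h\}-\tfrac12\langle\dot\ell_h,(\mathsf I+\mathsf K)^{-1}\dot\ell_h\rangle+o_P(1).$$

We turn these laws into time series by the standard device of randomly shifted blocks; see, for example, Bradley and Pruss (2009). Fix $m\ge3$ and put $N=\lceil T/m\rceil$. Let the blocks $(Y_{(i-1)N+1},\dots,Y_{iN})$, $i\in\mathbb Z$, be independent with law $M_{N,\theta}$. Let $U$ be independent of them and uniform on $\{0,\dots,N-1\}$. Set

$$X_t=Y_{t+U}.\tag{A.2}$$

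This series is stationary. It is ergodic, because a shift-invariant event is invariant under the shift of the i.i.d. blocks and does not depend on $U$. Property 1, applied conditionally on $U$, shows that it belongs to $\mathcal K(P_\theta)$. The sample $X_1,\dots,X_T$ is a function of $U$ and blocks $1,\dots,m+1$.

### A.1 Proof of Theorem 2.2

*Proof.* Fix $V\in\mathcal V$ and $\epsilon>0$. Apply Proposition A.1 to the components of $\gamma=V^{1/2}\dot\ell$, and then apply Proposition A.2. Define a positive definite matrix $I_K$ by $h^\top I_Kh=\langle\dot\ell_h,(\mathsf I+\mathsf K)^{-1}\dot\ell_h\rangle$.

Let $B:\mathbb R^p\to L_0^2$ be the map $Bh=(\mathsf I+\mathsf K)^{-1/2}(h^\top\gamma)$. By (A.1), $\|BB^*\|\le1+2\epsilon$. Since $B^*B=V^{1/2}I_KV^{1/2}$, it follows that

$$I_K^{-1}\succeq V/(1+2\epsilon).\tag{A.3}$$

Use the series (A.2), and reveal $U$ and all $m+1$ blocks to the statistician. By properties 2 and 3, this experiment is locally asymptotically normal in $h=\sqrt T(\theta-\theta_0)$, with information $I_0=(1+1/m)I_K$.

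We apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In such an experiment, it states that all estimators $\widehat h_T$ and bounded losses $w'$ satisfy

$$\sup_{E\subset\mathbb R^p\text{ finite}}\ \liminf_T\ \max_{h\in E}\ \mathbb E_h\,w'(\widehat h_T-h)\ge\mathbb E\,w'(Z_{I_0^{-1}}).$$

Take $w'=r\wedge w$. By (A.3) and Anderson's inequality, the $\liminf$ version of (2.1) is at least

$$\mathbb E\Big[r\wedge w\Big(\{(1+1/m)(1+2\epsilon)\}^{-1/2}Z_V\Big)\Big].$$

Let $m\to\infty$, $\epsilon\to0$, and then $r\to\infty$. □

### A.2 Proof of Theorem 2.3

*Proof.* Parametrize half-spaces by $(a,u)$ with $\|a\|=1$. Then $g$ is continuous. It tends to zero uniformly as $|u|\to\infty$, by the Cauchy–Schwarz inequality on the smaller of $H$ and $H^c$. Hence the set $\mathcal G$ consisting of $0$ and all values of $g$ is compact.

If $h^\top g\equiv0$, the signed measure $\dot\ell_h\,dP$ vanishes by the Cramér–Wold theorem, so $h=0$. Thus $\mathcal G$ spans $\mathbb R^p$ and $\mathcal V$ is compact. Put $t_*=\max_{\mathcal V}\operatorname{tr}(WV)$.

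Every feasible family satisfies $\operatorname{tr}(WV)\le\sum_i\omega_i$ for $V\in\mathcal V$. Conversely, consider the closed convex set

$$t_*\operatorname{conv}\{gg^\top:g\in\mathcal G\}-\{S:S\succeq0\}.$$

If $W$ were outside it, separation would give a nonzero $V\succeq0$ with $\operatorname{tr}(WV)>t_*\max_{\mathcal G}g^\top Vg$. After rescaling $V$, this contradicts the definition of $t_*$. So there is a feasible family with $\sum_i\omega_i=t_*$.

For this family put $g_i=g(H_i)$ and

$$y_i=\frac{\sum_{t\le T}\{1_{H_i}(X_t)-P(H_i)\}}{\sqrt{T\,P(H_i)P(H_i^c)}}.$$

Let $\widehat h$ be the minimum-norm minimizer of $\sum_i\omega_i(y_i-g_i^\top h)^2$, and set $\widehat\theta_T=\theta_0+\widehat h/\sqrt T$. Least squares is an orthogonal projection. Hence, for the true value $h=\sqrt T(\theta-\theta_0)$,

$$(\widehat h-h)^\top W(\widehat h-h)\le\sum_i\omega_i\{g_i^\top(\widehat h-h)\}^2\le\sum_i\omega_i(y_i-g_i^\top h)^2.$$

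Each count is binomial, and $P_\theta(H_i)$ has derivative $\int_{H_i}\dot\ell\,dP$. Therefore $\mathbb E(y_i-g_i^\top h)^2\to1$, uniformly over bounded $h$ and over $\mathcal K(P_\theta)$. The risk is at most $t_*$, and Theorem 2.2 gives the reverse inequality.

For Remark 2.4, bound the covariance of the indicators at lag $n$ by $\Psi(1,1)\rho(n)$. □

### A.3 Proof of Theorem 2.5

*Proof.* Apply Propositions A.1 and A.2 with $\Gamma=\gamma\otimes\gamma$, and use (A.2) with $\theta=\theta_0$. The joint law of $U$ and the $m+1$ blocks is contiguous to the law under which the $Y_t$ are i.i.d. Hence $S_T=\mathbb G_T\psi+o_P(1)$ still holds.

For large $T$, the sample contains blocks $2,\dots,m-1$ whatever the value of $U$. Their contribution to $\mathbb G_T\psi$ is independent of the remaining contribution. It converges in law to a centered normal variable $\xi$ with

$$\operatorname{Var}\xi=\frac{m-2}m\langle\psi,(\mathsf I+\mathsf K)\psi\rangle\ge\frac{m-2}{m(1+2\epsilon)}\langle\psi,\gamma\rangle^2.$$

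The functions $x\mapsto r\wedge(x+c)^2$, $c\in\mathbb R$, are uniformly bounded and uniformly Lipschitz, so their expectations converge uniformly in $c$. Anderson's inequality now gives $\liminf_T\mathbb E[r\wedge S_T^2]\ge\mathbb E[r\wedge\xi^2]$. Let $r,m\to\infty$ and $\epsilon\to0$. □

### A.4 Proof of Theorem 3.1

*Proof.* We have $P_\Sigma\{a^\top x\le c\}=F(c/\sqrt{a^\top\Sigma a})$. Differentiate in a symmetric direction $\Delta$, at $c=u\sqrt{a^\top\Sigma_0a}$. This gives

$$\{g(H)^\top\Delta\}^2=\frac1{v(u)}\Big(\frac{a^\top\Delta a}{a^\top\Sigma_0a}\Big)^2,$$

with $1/v(0)=0$. The function $1/v$ is even and continuous, and it vanishes at infinity by Section A.2. So $u_*$ exists. A centered Gaussian symmetric matrix $\Delta$ has its covariance in $\mathcal V$ if and only if

$$\operatorname{Var}(a^\top\Delta a)\le v_*(a^\top\Sigma_0a)^2\quad\text{for all }a.\tag{A.4}$$

*Lower bounds.* For part 1, take $\Delta=\sqrt{v_*}\,\zeta_1\Delta_0$. If $j=k$, let $\Delta_0=\Sigma_0$. Otherwise put $a_\pm=e_j\pm e_k$ and

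$$\Delta_0=\frac{\Sigma_0a_+a_+^\top\Sigma_0}{a_+^\top\Sigma_0a_+}-\frac{\Sigma_0a_-a_-^\top\Sigma_0}{a_-^\top\Sigma_0a_-}.$$

By the Cauchy–Schwarz inequality, $|a^\top\Delta_0a|\le a^\top\Sigma_0a$, so (A.4) holds. With $c=(\Sigma_0)_{jk}$, we have $(\Delta_0)_{jk}=(1+c)/2+(1-c)/2=1$. Theorem 2.2 gives the bound $v_*$.

For part 2, let $\Delta_{jk}=\Delta_{kj}$ be independent $N(0,v_*)$ variables for $j\le d/2<k$, and set the other entries to zero. Then

$$\operatorname{Var}(a^\top\Delta a)=4v_*\sum_{j\le d/2}a_j^2\sum_{k>d/2}a_k^2\le v_*\|a\|^4.$$

There are $\lfloor d^2/4\rfloor$ independent entries, and Theorem 2.2 applies again.

*Upper bounds.* The event $\{\widehat Q(\{a^\top X_t\};q)\le c\}$ depends only on the number of observations in one half-space. Thus each single sample quantile has the same law as under i.i.d. sampling.

Let $\widehat Q_a^+$ and $\widehat Q_a^-$ be the upper and lower quantiles in $\widehat s(a)$. Put $s_a^2=a^\top\Sigma a$ and

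$$\xi_a^\pm=2\sqrt{T/v_*}\,\Big(\frac{\pm\widehat Q_a^\pm}{u_*s_a}-1\Big).$$

The law of each variable does not depend on $a$, $\Sigma$ or the series. It tends to $N(0,1)$ by the central limit theorem for quantiles. Consequently, uniformly over the local class,

$$\sqrt T\{\widehat s(a)^2-s_a^2\}=\sqrt{v_*}\,s_a^2\,(\xi_a^++\xi_a^-)/2+o_P(1).$$

At $\Sigma_0$ we have $s_{e_j}^2=1$ and $s_{a_+}^2+s_{a_-}^2=4$. So each entry of $\sqrt{T/v_*}\,(\widetilde\Sigma-\Sigma)$ is, up to $o_P(1)$, a fixed convex combination of the variables $\xi_a^\pm$ and their negatives.

There are $2d^2$ variables $\xi_a^\pm$ in all. Along any sequence of local parameters and series, a subsequence of this vector converges in law to a vector with standard normal marginals. The truncated losses are bounded and continuous, so their expectations converge too.

Jensen's inequality now gives the bound $v_*$ in part 1. For part 2, use $\mathbb E\max_{i\le n}|\xi_i|\le\sqrt{2\log(2n)}$, which holds for any $n$ standard normal variables. For independent variables this bound is asymptotically attained, which proves the last assertion. □

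### A.5 Proofs of the corollaries

*Proof of Corollary 1.* For the standard normal $F$, the function $F'^2/\{F(1-F)\}$ has its maximum $2/\pi$ at zero (see Kipnis and Duchi, 2022, Section II). Hence $\mathcal V=\{V:0\preceq V\preceq(\pi/2)I_d\}$, and Theorem 2.3 gives $\pi d/2$. As in Section A.4, each coordinate median has its i.i.d. law, with asymptotic variance $\pi/2$. □

*Proof of Corollary 2.* Choose $b\in C_c^\infty(\mathbb R^2)$ with $b(-x)=b(x)$, total integral 0, and integral 1 over the quadrant. For unit $a$, put $\beta(a,u)=\int_{a^\top x\le u}b$. By symmetry $\beta(a,0)=0$. Also $\beta$ is Lipschitz in $u$ and vanishes for large $|u|$, uniformly in $a$. Thus $|\beta(a,u)|\le C|u|\,1\{|u|\le C\}$.

Put $b_n(x)=\sum_{j=1}^n4^jb(2^jx)$. Summing a geometric series gives

$$\Big|\int_Hb_n\Big|\le\sum_{j\ge1}|\beta(a,2^ju)|\le2C^2\,1\{|u|\le C\}.$$

Let $f$ be the standard normal density. For small $|\theta|$, the model $f_\theta=f+\theta b_n$ lies in $\mathcal Q$ and satisfies Condition 2.1. In this model $\tau(P_\theta)=1/4+n\theta$, while $\max_Hg(H)^2\le C'$ with $C'$ independent of $n$.

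Apply Theorem 2.2 to $\widehat\theta_T=(\widehat\tau_T-1/4)/n$ and $w(h)=1\wedge(n|h|-A)_+$. The lower limit of the worst-case probability is at least $\mathbb E\,w(Z_{1/C'})$. This tends to 1 as $n\to\infty$. □

*Proof of Corollary 3.* Let $b\in C_c^1(\mathbb R)$ satisfy $b^2\le F(1-F)$, and put $\gamma(x)=-b'(x_1)/F'(x_1)$. Given $x_2,\dots,x_d$, a half-space is a half-line in $x_1$, the whole line, or empty. If its conditional probability is $\pi$, the conditional integral of $\gamma$ over it is at most $\sqrt{\pi(1-\pi)}$ in absolute value. By Jensen's inequality, $\gamma$ satisfies the hypothesis of Theorem 2.5.

For $\psi=\psi(x_1)$ of locally bounded variation, $\langle\psi,\gamma\rangle=\int b\,d\psi$. The supremum over $b$ is $\int\sqrt{F(1-F)}\,|d\psi|$.

The sample variance has influence function $x_1^2-1$. With $u=F^{-1}(3/4)$, the normalized squared MAD has influence function $\{1/2-1(|x_1|\le u)\}/\{uF'(u)\}$ (Hall and Welsh, 1985). Substitution gives both bounds. □

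## B NULL KERNELS AND A CROFTON FORMULA

Write $D_H(x,y)=\{1_H(x)-1_H(y)\}^2$. Alexander (1988) related projective metrics of negative type to positive Crofton measures. The next lemma is a version of that relation for kernels that are only locally integrable. Its last step follows the classical treatment of Hamel's equation (Pogorelov, 1979; Álvarez Paiva and Fernandes, 1998).

**Lemma B.1.** Let $\Phi\in L^2_{\rm loc}(\mathbb R^d;\ell^2)$ and $D(x,y)=\|\Phi(x)-\Phi(y)\|^2$. Suppose $\iint DK=0$ for every null kernel $K$. Then $D$ is a limit in $L^1_{\rm loc}$ of functions $\int D_H\,\mu(dH)$, where $\mu$ is a locally finite positive measure on half-spaces.

*Proof.* **Step 1: smoothing.** Average $D(\sigma x,\sigma y)$ over affine maps $\sigma$, using a smooth probability density with compact support near the identity. As the support shrinks, the averages converge to $D$ in $L^1_{\rm loc}$. They annihilate null kernels, since the space of null kernels is affine invariant.

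Each average is again a squared Hilbert space distance, for the feature map $x\mapsto(\Phi(\sigma x))_\sigma$. This map is continuous. Indeed, $\sigma x$ has a bounded, compactly supported density, locally uniformly in $x$, and $\Phi$ can be approximated in $L^2_{\rm loc}$ by continuous functions.

For $x\ne y$, the linear map $\sigma\mapsto(\sigma x,\sigma y)$ is onto. The pair $(\sigma x,\sigma y)$ therefore has a smooth, compactly supported density that depends smoothly on $(x,y)$. So the average is smooth off the diagonal.

It thus suffices to prove an exact representation when $D$ is continuous, and smooth off the diagonal.

**Step 2: differential equations.** Let $A(x,y)$ be a smooth matrix field with compact support off the diagonal. Suppose that $A$ is antisymmetric, or of the form $(x-y)\alpha(x,y)^\top$. Put $K_0=\sum_{i,j}\partial_{x_i}\partial_{y_j}A_{ij}$.

The integral of $K_0$ in either variable is zero. If $H$ has unit normal $a$, the divergence theorem gives

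$$\iint_{H\times H}K_0=\iint_{\partial H\times\partial H}a^\top A\,a=0.$$

Hence the symmetrization of $K_0$ is a null kernel, and $\iint DK_0=0$. Integrating by parts, we find that off the diagonal the matrix $M_{ij}=\partial_{x_i}\partial_{y_j}D$ satisfies

$$M=M^\top,\qquad(x-y)^\top M=0.\tag{B.1}$$

For $v\neq0$, let $\nu(y,v)$ be the gradient of $D$ in its second argument at $(y-v,y)$. Put $\Lambda(y,v)=v^\top\nu(y,v)$ and $\Lambda(y,0)=0$.

Since $\partial_{v_i}\nu_j=-M_{ij}$, (B.1) shows that $\nu$ is positively homogeneous of degree zero in $v$, and that $\nabla_v\Lambda=\nu$. The matrix $(\partial_{y_i}\nu_j)$ is the sum of $M$ and a Hessian of $D$, so it is symmetric. This is Hamel's equation:

$$\partial_{y_i}\partial_{v_j}\Lambda=\partial_{y_j}\partial_{v_i}\Lambda.\tag{B.2}$$

Differentiating $D(x,x+tv)$ in $t>0$, and using continuity at $t=0$, we also get

$$D(x,x+v)=\int_0^1\Lambda(x+tv,v)\,dt.\tag{B.3}$$

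**Step 3: positivity.** By (B.3), $\Lambda(y,v-v')=\lim_{t\downarrow0}D(y+tv',y+tv)/t$. Thus $\Lambda(y,\cdot)$ is even and conditionally negative definite. It is also continuous and homogeneous of degree one.

By the theorems of Schoenberg and Bochner, $e^{-\Lambda(y,\cdot)}$ is the characteristic function of a symmetric 1-stable law. The spectral representation of such laws (Samorodnitsky and Taqqu, 1994, Theorem 2.4.3) gives a finite even measure $m_y\ge0$ on the unit sphere with

$$\Lambda(y,v)=\int|a^\top v|\,m_y(da).\tag{B.4}$$

Let $\widehat\Lambda(y,\xi)$ be the distributional Fourier transform in $v$. We have $|t|=(2/\pi)\int_0^\infty(1-\cos rt)r^{-2}dr$. Therefore, on $\xi=ra\neq0$, the transform is a negative constant times the measure $r^{-2}dr\,m_y(da)$.

On the other hand, $\widehat\Lambda$ is smooth in $(y,\xi)$ for $\xi\ne0$. To see this, split $\Lambda$ by a smooth cutoff near $v=0$. The first piece has compact support in $v$. For the second, use homogeneity and integrate by parts repeatedly. It follows that $m_y(da)=m(y,a)\,da$ with $m\ge0$ smooth. For $d=1$, $da$ is counting measure.

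Since $\partial_{y_i}\Lambda$ is Lipschitz in $v$, (B.2) also holds across $v=0$ in the sense of distributions. Its transform is $a_j\partial_{y_i}m=a_i\partial_{y_j}m$. So $\nabla_ym$ is parallel to $a$, and $m(y,a)=\widetilde m(a^\top y,a)$ for some $\widetilde m\ge0$. Inserting (B.4) into (B.3) gives

$$D=\iint D_{\{a^\top x\le u\}}\ \widetilde m(u,a)\,du\,da.\qquad\square$$

*Proof of Proposition A.1.* It suffices to find a null kernel $K'$ with $\Gamma-\mathsf K'\preceq(1+\epsilon)\mathsf I$, and to take $K=K'/(1+2\epsilon)$. Suppose there is none.

In the space of compact self-adjoint operators on $L_0^2$, the affine subspace $\{\Gamma-\mathsf K'\}$ then misses the open convex set $\{A:\sup\operatorname{spec}A<1+\epsilon\}$. By the Hahn–Banach theorem, some nonzero self-adjoint trace-class operator $S$ satisfies $\operatorname{tr}(SA)\le\operatorname{tr}\{S(\Gamma-\mathsf K')\}$ for all such $A$ and $K'$.

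Scaling $K'$ shows that $\operatorname{tr}(S\mathsf K')=0$. Taking $A=-t\,\psi\otimes\psi$ with $t\to\infty$ shows that $S\succeq0$. Taking multiples of finite-rank projections shows that

$$(1+\epsilon)\operatorname{tr}S\le\operatorname{tr}(S\Gamma).\tag{B.5}$$

Write $S=\sum_j\Phi_j\otimes\Phi_j$, $\Phi=(\Phi_j)$, and $D(x,y)=\|\Phi(x)-\Phi(y)\|^2$. Then $\iint DK'=-2\operatorname{tr}(S\mathsf K')=0$, so Lemma B.1 applies.

Fix $\delta>0$. Choose bounded $\gamma_i'\in L_0^2$, supported in a ball $B_0$, with $\sum_i\|\gamma_i-\gamma_i'\|^2\le\delta^2$. Every $\psi\in L_0^2$ satisfies $|\int_H\psi\,dP|\le\|\psi\|\sqrt{P(H)P(H^c)}$. Hence

$$\sum_i\Big(\int_H\gamma_i'\,dP\Big)^2\le(1+\delta)^2P(H)P(H^c).$$

The left side vanishes unless $\partial H$ meets $B_0$. For such $H$, both $P(H)$ and $P(H^c)$ are bounded away from zero. So for a large enough ball $B$, the left side is at most $(1+\delta)^3P(H\cap B)P(H^c\cap B)$ for all $H$. Equivalently,

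$$-\sum_i\iint D_H(x,y)\gamma_i'(x)\gamma_i'(y)\,dP\,dP\le(1+\delta)^3\iint_{B\times B}D_H\,dP\,dP.$$

Both sides are linear in $D_H$ and continuous in $L^1_{\rm loc}$. By Lemma B.1, the inequality holds with $D$ in place of $D_H$. This gives $\sum_i\langle\gamma_i',S\gamma_i'\rangle\le(1+\delta)^3\operatorname{tr}S$. Letting $\delta\to0$ yields $\operatorname{tr}(S\Gamma)\le\operatorname{tr}S$, which contradicts (B.5). □

## C CONSTRUCTION OF THE BLOCK LAWS

Let $K$ be as in Proposition A.2. Let $\lambda_j$ be the nonzero eigenvalues of $\mathsf K$, with orthonormal eigenfunctions $\psi_j$. Then $1+\lambda_j\ge c$. Define

$$\Phi=\big(|\lambda_j|^{1/2}\psi_j\big)_j,\qquad J=\operatorname{diag}(\operatorname{sgn}\lambda_j),\qquad\Omega=\operatorname{diag}(|\lambda_j|).$$

**Lemma C.1.** We have $\sum_j|\lambda_j|<\infty$. The map $\Phi:\mathbb R^d\to\ell^2$ is bounded and compactly supported, and $K(x,y)=\langle\Phi(x),J\Phi(y)\rangle f(x)f(y)$.

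*Proof.* The functions $f\psi_j=\lambda_j^{-1}\int K(\cdot,y)\psi_j(y)\,dy$ are smooth. They are supported in one ball, on which $f$ is bounded above and away from zero. Their Lebesgue $L^2$ norms are at most $C$, and their Sobolev norms of order $4d$ are at most $C/|\lambda_j|$. Interpolation to order $d$ and the Sobolev embedding give $\sup|\psi_j|\le C|\lambda_j|^{-1/4}$.

Truncating the Fourier series of $K$ on a large cube shows that the ordered $|\lambda_j|$ decay faster than any power of $j$. Hence $\sum_j|\lambda_j|\sup|\psi_j|^2\le C\sum_j|\lambda_j|^{1/2}<\infty$. The spectral expansion therefore converges uniformly. □

For $z\in\ell^2$ and $0\le s\le1$, put

$$R_s(z)=\prod_j(1+s\lambda_j)^{-1/2}\exp\Big\{\frac s2\sum_j\frac{\operatorname{sgn}\lambda_j}{1+s\lambda_j}z_j^2\Big\}.$$

This is the density, with respect to $N(0,\Omega)$, of the Gaussian law in which the $j$-th variance is multiplied by $1+s\lambda_j$. Define the operator $\mathcal A=\sum_j\operatorname{sgn}(\lambda_j)(z_j-|\lambda_j|\partial_j)^2$. Explicitly,

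$$\mathcal AG=\{\langle z,Jz\rangle-\operatorname{tr}(J\Omega)\}G-2\langle\Omega Jz,\nabla G\rangle+\operatorname{tr}(\Omega J\Omega\,\nabla^2G).\tag{C.1}$$

We will use the cutoff $\phi(y)=(1-y)_+^5$ on $[0,\infty)$, which is convex and nonincreasing.

**Lemma C.2.** For each $\eta\in(0,1)$ there is a $C^3$ function $G$ on $\ell^2$, with bounded support and bounded derivatives up to order three, such that

$$1+\mathcal AG\ge\eta/2+\chi^\eta R_1\quad\text{everywhere}.$$

Here $0\le\chi^\eta\le1$, and $\chi^\eta\to1$ uniformly on bounded sets as $\eta\to0$.

*Proof.* Split $z=(z_+,z_-)$ according to the sign of $\lambda_j$. Let $b=\sum_j\lambda_j^2$, and let $\beta\ge1/\eta$ be chosen below. Put

$$y=\eta(1+\|z_+\|^2+bs),\qquad\chi_s^+=\phi(y),\qquad\chi^-=\phi(\|z_-\|^2/\beta).$$

Set $\chi_s=\chi_s^+\chi^-$ and $G=\frac12\int_0^1\chi_sR_s\,ds$. Direct differentiation gives $\mathcal A(\chi_sR_s)=2\chi_s\partial_sR_s+R_s\mathcal B_s\chi_s$, where

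$$\mathcal B_s=\sum_j\lambda_j\Big(|\lambda_j|\partial_j^2-\frac{2z_j}{1+s\lambda_j}\partial_j\Big).$$

Integrating by parts in $s$, we obtain

$$1+\mathcal AG=1-\chi_0+\chi_1R_1+\int_0^1R_s\Big\{\chi^-\big(\tfrac12\mathcal B_s-\partial_s\big)\chi_s^++\tfrac12\chi_s^+\mathcal B_s\chi^-\Big\}ds.$$

We have $1-\chi_0\ge\eta$. The first term in braces is nonnegative, because

$$\big(\tfrac12\mathcal B_s-\partial_s\big)\chi_s^+=\eta\phi'(y)\Big\{\sum_{\lambda_j>0}\lambda_j^2-b-\sum_{\lambda_j>0}\frac{2\lambda_jz_j^2}{1+s\lambda_j}\Big\}+2\eta^2\phi''(y)\sum_{\lambda_j>0}\lambda_j^2z_j^2\ge0.$$

For the second term, $|\mathcal B_s\chi^-|\le C(1+\|z_-\|^2)/\beta$ and $\chi_s^+R_s\le C_\eta e^{-s\|z_-\|^2/2}$. Since $\int_0^1(1+t)e^{-st/2}ds\le3$ for all $t\ge0$, its total contribution is at most $C_\eta/\beta$ in absolute value. Choose $\beta$ so that this is at most $\eta/2$, and put $\chi^\eta=\chi_1$. □

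*Proof of Proposition A.2.* **Step 1: the perturbation.** Restrict $\theta$ to a compact neighborhood of $\theta_0$, and put $\Phi_\theta=\Phi f/f_\theta$. These maps are uniformly bounded and have mean zero under $P_\theta$. They converge uniformly to $\Phi$ as $\theta\to\theta_0$.

For points $x_1,\dots,x_N$, write $\varphi_t=\Phi_\theta(x_t)$ and

$$\Xi_t=\big(\varphi_t\otimes\varphi_t-\Omega,\ \langle\varphi_t,J\varphi_t\rangle-\operatorname{tr}(J\Omega)\big),\qquad v_t=\big(N^{-1/2}\varphi_t,\ N^{-1}\Xi_t\big).$$

The operator component carries the Hilbert–Schmidt norm. Let $(z,e)=\sum_tv_t$. Take $G$ from Lemma C.2 and a number $\delta>0$, and put $\widetilde G(z,e)=G(z)\phi(\|e\|^2/\delta^2)$. Define a signed measure $M_{N,\theta}=L\cdot P_\theta^N$ by

$$L=1+\frac1N\sum_{s\ne t}\langle\varphi_s,J\varphi_t\rangle\ \widetilde G\Big(\sum_{i\ne s,t}v_i\Big).\tag{C.2}$$

In the $(s,t)$ term, the factor $\widetilde G$ does not involve $x_s$ or $x_t$. After multiplication by the product density, these two variables enter only through $K(x_s,x_t)$. This kernel integrates to zero in either variable. It also integrates to zero over $E\times E'$ for all $E,E'\in\{H,H^c\}$. Hence $M_{N,\theta}$ has mass one, and property 1 holds as soon as $L\ge0$.

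**Step 2: positivity.** All terms of the sum in (C.2) vanish unless $\|z\|\le C_\eta$, so we may assume this bound in the expansion below. Let $\widehat\Omega=N^{-1}\sum_t\varphi_t\otimes\varphi_t$.

Add and subtract the terms with $s=t$, reading the argument of $\widetilde G$ as $(z,e)-v_s-v_t$. The subtracted terms total $\operatorname{tr}(J\widehat\Omega)\widetilde G+O(N^{-1/2})$.

In the full double sum, expand $\widetilde G$ to second order at $(z,e)$, and use $\sum_t\varphi_t=\sqrt Nz$. The contributions are as follows.

- The constant term gives $\langle z,Jz\rangle\widetilde G$.
- The linear terms give $-2\langle\widehat\Omega Jz,\nabla_z\widetilde G\rangle+O(N^{-1/2})$.
- The terms quadratic in $v_s$ alone, or in $v_t$ alone, give $O(N^{-1/2})$ after summing over the other index.
- The mixed term gives $\operatorname{tr}(\widehat\Omega J\widehat\Omega\,\nabla_z^2\widetilde G)+O(N^{-1/2})$.
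- The remainder is $O(N^{-3/2})$ for each pair, and gives $O(N^{-1/2})$ in total.

Put $\varrho=\phi(\|e\|^2/\delta^2)$, and let $\widehat{\mathcal A}$ be (C.1) with $\widehat\Omega$ in place of $\Omega$. We have shown that

$$L=1+\varrho\,\widehat{\mathcal A}G(z)+O_{\eta,\delta}(N^{-1/2}),$$

uniformly over all points $x_1,\dots,x_N$ and all $\theta$.

If $\varrho\ne0$, then $\|e\|\le\delta$, and so $|\widehat{\mathcal A}G-\mathcal AG|\le C_\eta\delta$. Choose $\delta=\delta(\eta)$ to make this at most $\eta/4$. By Lemma C.2, $1+\varrho\widehat{\mathcal A}G\ge\eta/4+\varrho\chi^\eta R_1$. Hence, for $N\ge N(\eta)$,

$$L\ge\varrho\,\chi^\eta(z)R_1(z)\ge0.\tag{C.3}$$

The $\Xi_t$ are bounded, and their mean under $P_\theta$ tends to zero as $\theta\to\theta_0$. Therefore

$$\varepsilon_N:=\sup_{\|\theta-\theta_0\|\le N^{-1/4}}\mathbb E_{P_\theta^N}\|e\|^2\to0.$$

Let $\eta=\eta_N\to0$ so slowly that eventually $N\ge N(\eta_N)$, and that $\varepsilon_N/\delta(\eta_N)^2\to0$. For the finitely many remaining $N$, take $L=1$. This defines probability laws with property 1.

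**Step 3: the likelihood.** Let $\sqrt N(\theta_N-\theta_0)\to h$. Under $P_{\theta_N}^N$, we have $z\Rightarrow Z\sim N(0,\Omega)$ in $\ell^2$. This follows from the Lindeberg theorem and the tail bound $\mathbb E\sum_{j>n}z_j^2\le C\sum_{j>n}|\lambda_j|$.

Both cutoffs in (C.3) tend to one in probability. So the lower bound in (C.3) converges in law to $R_1(Z)$, which has mean one. Since $\mathbb EL=1$, Fatou's lemma shows that the nonnegative difference $L-\varrho\chi^{\eta_N}R_1$ tends to zero in mean. Thus

$$L=R_1(z)+o_P(1).\tag{C.4}$$

The difference $z-\mathbb G_N\Phi$ has variance at most $\sup\|\Phi_{\theta_N}-\Phi\|^2\to0$. Its mean is $-\sqrt N\int\Phi\,dP_{\theta_N}$. By differentiability in quadratic mean,

$$z=\mathbb G_N\Phi-\int\Phi\,\dot\ell_h\,dP+o_P(1).\tag{C.5}$$

The laws $P_{\theta_N}^N$ and $P^N$ are mutually contiguous, so (C.4) and (C.5) also hold under $P^N$.

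First take $\theta_N=\theta_0$. The limit $R_1(Z)$ has mean one, so Le Cam's first lemma gives contiguity of $M_{N,\theta_0}$ to $P^N$. By his third lemma (van der Vaart, 1998, Theorem 6.6), limit laws under $M_{N,\theta_0}$ are obtained by weighting with $R_1(Z)$. This weight multiplies the variance along $\psi_j$ by $1+\lambda_j$ and leaves the orthogonal complement unchanged. Property 2 follows.

For general $h$, we have $\log(dP^N_{\theta_N}/dP^N)=\mathbb G_N\dot\ell_h-\|\dot\ell_h\|^2/2+o_P(1)$ (van der Vaart, 1998, Theorem 7.2). Put $b_j=\langle\dot\ell_h,\psi_j\rangle$. By (C.4) and (C.5),

$$\log\frac{dM_{N,\theta_N}}{dM_{N,\theta_0}}=\mathbb G_N\dot\ell_h-\frac12\|\dot\ell_h\|^2-\sum_j\frac{\lambda_j}{1+\lambda_j}\Big(b_j\,\mathbb G_N\psi_j-\frac12b_j^2\Big)+o_P(1).$$

Since $(\mathsf I+\mathsf K)^{-1}\dot\ell_h=\dot\ell_h-\sum_j\lambda_j(1+\lambda_j)^{-1}b_j\psi_j$, this is property 3. □
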